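# The smoothness threshold for asymptotic sufficiency of the NPMLE in some incomplete data models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional kernel density estimator was designed to use incomplete observations directly, yet it depends on them only through the nonparametric maximum likelihood estimator (NPMLE). We ask whether this reduction loses information. We consider a class of known observation mechanisms that are ill-posed of integer degree $\beta$, for a variable on a compact interval. It includes interval censoring of type I and separated type II inside the support, multiplicative censoring without exact observations, and exponential and Laplace deconvolution. Let the density be bounded away from zero and Hölder of order $\alpha$, with mass at both endpoints when $\beta=1$. If $\alpha>1/2+1/(4\beta)$, we prove that the conditional law of the whole sample given the NPMLE is asymptotically free of the density, uniformly in total variation. The threshold is exact for every $\beta$. When the noise is a sum of $\beta$ exponential variables, of both signs if $\beta\ge2$, the exact NPMLE fails to have this property for $\alpha<1/2+1/(4\beta)$.

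**Keywords and phrases:** Asymptotic sufficiency, conditional kernel, deconvolution, incomplete data model, NPMLE.

## 1. Introduction

In survival analysis and in measurement error problems, the variable of interest $X$ is often seen only through a censored or contaminated version $Y$. The standard estimator of the distribution $F$ of $X$ is the NPMLE $\hat F_n$ [2, 3]. It needs no tuning, but it is discrete and makes no use of smoothness. A density estimate is commonly obtained by smoothing it [4].

Yan, Qu, Li and Yuan [1] objected that such estimates reach the observations only through an estimated distribution function. They proposed the conditional kernel estimator, which is the left side of

$$\frac1n\sum_{i=1}^n \mathbb E_{\hat F_n}\Big[\frac1h k\Big(\frac{X-x}h\Big)\Big|Y_i\Big]=\int\frac1h k\Big(\frac{s-x}h\Big)\,d\hat F_n(s).$$

The equality is the familiar self-consistency of the NPMLE [5, 6]. Their estimator is therefore again the smoothed NPMLE, and we use none of the limit theorems stated for it in [1]. The question behind their proposal remains: do the observations contain information about a smooth density that the NPMLE has lost?

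In regular parametric models the answer is no. The maximum likelihood estimator is asymptotically sufficient, as shown by Wald [7] and Le Cam [8], and Efron [9] related the remaining loss to curvature.

In infinite dimensions the available results concern particular targets. Efficiency for smooth functionals was studied by Wong and Severini [10], Geskus and Groeneboom [11], Nickl [12] and Söhl [13]. Groeneboom, Jongbloed and Witte [4] obtained the limit law of the smoothed NPMLE for type I censoring. Xiong, Ju and Rao [14] gave convergence rates under Laplace noise, and Zhang [15] studied compression of the data for computing the NPMLE. Sufficiency concerns all statistical procedures at once, as does asymptotic equivalence [16]. We know of no published theorem on the sufficiency of an NPMLE over a smoothness class.

Here we find how much smoothness is needed, in models where the NPMLE has in general no closed form. For mechanisms of degree $\beta$ satisfying conditions (C1)-(C3) below, and densities bounded away from zero, the NPMLE is asymptotically sufficient when the Hölder exponent exceeds

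$$\alpha_\beta=\frac12+\frac1{4\beta}.$$

In particular, a Lipschitz density is always enough. For each $\beta$ we give convolution models in which the exact NPMLE is not asymptotically sufficient below $\alpha_\beta$. For Laplace deconvolution the threshold is $5/8$.

The main new tool is a concentration inequality for the gradient of the likelihood at the NPMLE. It combines Marton's coupling method [17] with a sampling inequality of the kind used in [18]. We also use Shtarkov's normalized maximum likelihood [19]. The lower bound adapts the density formula for minimum contrast estimators [20], through a random linear perturbation as in [21].

Section 2 gives the framework, the models and the two theorems. Section 3 discusses their scope. The proofs are collected in the Appendix.

## 2. The main results

Let $X\in[0,1]$. Given $X=x$, the observation $Y$ has a known density $q(y|x)$ with respect to a probability measure $\mu$ on a standard Borel space. For a finite signed measure $\nu$ on $[0,1]$, put $p_\nu=\int q(\cdot|x)\,d\nu(x)$. We observe $Y_1,\dots,Y_n$ i.i.d. from the law $P_F$ with density $p_F$.

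By an NPMLE we mean any statistic $\hat F_n$, with values in the distributions on $[0,1]$, such that

$$\sup_{0\le x\le1}\ \sum_{i=1}^n\frac{q(Y_i|x)}{p_{\hat F_n}(Y_i)}\le n+1. \tag{2.1}$$

Exact maximizers of the likelihood are characterized by (2.1) with $n$ on the right [3]. The extra unit admits numerical solutions.

For a class $\Theta$ of distributions, define the *insufficiency* (compare [22])

$$\iota_n(\Theta)=\inf_\Gamma\sup_{F\in\Theta}\mathbb E_F\,d_{TV}\big(P_F^n(\cdot\,|\hat F_n),\ \Gamma(\cdot\,|\hat F_n)\big).$$

Here $\Gamma$ ranges over Markov kernels not depending on $F$. The NPMLE is *asymptotically sufficient* if $\iota_n(\Theta)\to0$.

Fix an integer $\beta\ge1$, and read $s_+^0$ as $1\{s\ge0\}$. For $0\le t<1$ and $0\le k<\beta$ put

$$G_\nu(t)=\int(t-x)_+^{\beta-1}d\nu(x),\qquad m_k(\nu)=\int x^kd\nu(x),\qquad \|\nu\|^2=\|G_\nu\|_2^2+\sum_{k<\beta}m_k(\nu)^2 .$$

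This is a Sobolev norm of order $-\beta$. Let $\lambda$ be Lebesgue measure on $[0,1]$, with unit masses added at $0$ and $1$ when $\beta=1$. We use the following conditions.

**(C1).** There are bounded measurable functions $d_k$, $c_l$, $\kappa$ and real measurable functions $t_l$ such that

$$q(y|x)=\sum_{k<\beta}d_k(y)x^k+\sum_{l\le l_0}c_l(y)(t_l(y)-x)_+^{\beta-1}+\int_0^1\kappa(y,t)(t-x)_+^{\beta-1}dt,$$

with $c_l=0$ unless $0\le t_l<1$. Under $\mu$, each $t_l$ has a bounded density on $[0,1)$, and each pair $(t_l,t_{l'})$, $l\ne l'$, has a bounded density on $[0,1)^2$.

**(C2).** For some $c>0$ and all $\nu$, $\|p_\nu\|_{L_2(\mu)}\ge c\|\nu\|$.

**(C3).** $\inf_y p_\lambda(y)>0$.

By Taylor's formula, the representation in (C1) says that the derivative of order $\beta-1$ of $q(y|\cdot)$ is Lipschitz apart from jumps at the points $t_l(y)$.

Fix $C_0\ge4$. For $0<\alpha\le1$, let $\Theta_\alpha$ be the class of distributions $dF=f\,d\lambda$ with

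$$C_0^{-1}\le f\le C_0,\qquad |f(x)-f(x')|\le C_0|x-x'|^\alpha\quad(0<x,x'<1).$$

We first check the conditions in four models.

### 2.1. Interval censoring type I

We observe $(T,1\{X\le T\})$, where $T$ is independent of $X$ and has a density bounded above and away from zero on $[0,1]$. The masses of $F$ at $0$ and $1$ represent events before and after the inspection window.

Take for $\mu$ the law of $T$ times the uniform law on the two outcomes. Then $p_\nu$ equals $2G_\nu(t)$ or $2(m_0(\nu)-G_\nu(t))$, and (C1)-(C3) hold with $\beta=1$. No smoothness of the inspection density is needed.

### 2.2. Interval censoring type II

There are two inspection times $U<V$ in $[0,1]$, independent of $X$. Assume that $V-U$ is bounded away from zero, that their joint density is bounded, and that the sum of their marginal densities is bounded away from zero.

With $\mu$ chosen in the same way, $p_\nu/3$ equals $G_\nu(u)$, $G_\nu(v)-G_\nu(u)$ or $m_0(\nu)-G_\nu(v)$. So (C1)-(C3) hold with $\beta=1$.

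### 2.3. Convolution model

We observe $Y=X+W$, where $W$ is independent of $X$ and has a bounded density $g$. Take $d\mu=g\,dy$ and $q(y|x)=g(y-x)/g(y)$.

Let $g$ be of class $C^{\beta-2}$ (right-continuous if $\beta=1$), and of class $C^\beta$ away from the origin. Suppose that $|g^{(k)}(y-x)|\le Cg(y)$ for $0\le k\le\beta$, $0\le x\le1$, $x\neq y$. Then (C1) holds, and (C3) follows from $q(y|0)=1$.

Suppose also that the Fourier transform of $g$ has modulus at least $c(1+|\omega|)^{-\beta}$. Then Plancherel's theorem gives (C2).

All these assumptions hold for

$$W=\theta_1E_1+\dots+\theta_\beta E_\beta, \tag{2.2}$$

where the $E_r$ are independent standard exponential variables and the $\theta_r$ are nonzero constants, with $\theta_1>0$ and, if $\beta\ge2$, $\theta_2<0$. Indeed, $g$ is then an exponential polynomial on each half-line, and it is positive on its support. Laplace noise is the case $\beta=2$, $\theta_2=-\theta_1$.

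### 2.4. Multiplicative censoring

A lifetime $2-X\in[1,2]$ is multiplied by an independent uniform variable on $(0,1)$. With $\mu$ uniform on $[0,2]$, we have $q(y|x)=2\cdot1\{x\le2-y\}/(2-x)$. Conditions (C1) and (C3) hold with $\beta=1$. Condition (C2) follows from $m_0(\nu)=\int p_\nu d\mu$ and

$$2G_\nu(t)=(2-t)p_\nu(2-t)+\int_{2-t}^2p_\nu(y)\,dy .$$

### 2.5. Summary

The first theorem covers all of these models.

**Theorem 1.** *Assume (C1)-(C3), and let $\alpha_\beta<\alpha\le1$. Then $\iota_n(\Theta_\alpha)\to0$ for every $\hat F_n$ satisfying (2.1).*

The second shows that $\alpha_\beta$ cannot be lowered for any $\beta$.

**Theorem 2.** *Consider the convolution model with noise (2.2). Let $\hat F_n$ be an exact maximizer of the likelihood, chosen by a rule that depends only on the set of maximizers. If $0<\alpha<\alpha_\beta$, then $\liminf_n\iota_n(\Theta_\alpha)\ge1/6$.*

**Remark 1.** (1) Under Theorem 1, one can generate from $\hat F_n$ alone an artificial sample whose law is within $o(1)$ of $P_F^n$ in total variation, uniformly in $F$. Every density estimator, bandwidth selector, confidence band and test therefore has a counterpart based on the NPMLE with the same asymptotic behavior. The NPMLE and the sample are asymptotically equivalent experiments in Le Cam's sense.

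(2) The NPMLE resolves detail at scale $1/N$, where $N=n^{1/(2\beta+1)}$. The usual rate for estimating $f$ is $\epsilon_n=n^{-\alpha/(2\alpha+2\beta+1)}$. The condition $\alpha>\alpha_\beta$ says exactly that $N\epsilon_n^2\to0$.

(3) The selection rule in Theorem 2 prevents the data from being encoded in the choice among several maximizers.

## 3. Discussion

Above the threshold, returning to the individual observations gives no asymptotic advantage over keeping the NPMLE. Below it, in the models of Theorem 2, there are priors whose posterior distribution cannot be recovered from the NPMLE.

Several questions are not settled here. We do not treat $\alpha=\alpha_\beta$. The lower bound is proved only for the convolution models (2.2). It concerns the conditional law of the sample, and does not exclude the weaker property of Le Cam equivalence below $\alpha_\beta$. Our conditions also exclude Gaussian noise, non-separated inspection times, vanishing densities, and models with exact observations such as double censoring. Finally, the kernel $\Gamma$ constructed below is not intended as an algorithm.

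## Appendix

Both proofs concern the gradient of the log-likelihood at the NPMLE. Up to a small remainder, a log-likelihood ratio is a function of the NPMLE plus a linear functional of this gradient. For Theorem 1 we show that the gradient is concentrated. For Theorem 2 we show that it still fluctuates when the NPMLE is held fixed.

Put

$$N=n^{1/(2\beta+1)},\quad \delta=N^{-\beta}\log n,\quad K=\lceil n^{1/(2\alpha+2\beta+1)}\rceil,\quad b=\sqrt{K/n},\quad \tau=\sqrt N K^\beta b .$$

Then $K/N$ decreases like a power of $n$. The quantity $\tau^2=K^{2\beta+1}/N^{2\beta}$ decreases like a power of $n$ if $\alpha>\alpha_\beta$, and increases like one if $\alpha<\alpha_\beta$.

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$ and $F$. We write $A\lesssim B$ for $A\le(\log n)^CB$. A statement holds *typically* if its probability tends to one uniformly over $F\in\Theta_\alpha$.

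Write $P=P_F$ and $p=p_F$. By (C3), $p\ge c_0>0$ on $\Theta_\alpha$. Let $\mathbb G(\varphi)=\sum_i\varphi(Y_i)-n\int\varphi\,dP$. Let $|\nu|$ be the total variation norm, and put $\|\nu\|_*=\|G_\nu\|_\infty+\sum_k|m_k(\nu)|$. Extend functions on $[0,1)$ by zero, and define

$$\mathcal TG(y)=\sum_lc_l(y)G(t_l(y))+\int_0^1\kappa(y,t)G(t)\,dt .$$

Thus $p_\nu=\sum_k d_km_k(\nu)+\mathcal TG_\nu$, $\|p_\nu\|_\infty\le C\|\nu\|_*$ and $\|p_\nu\|_{L_2(\mu)}\asymp\|\nu\|$. The variation of $G_\nu$ is at most $C|\nu|$.

The pairs $(G_\nu,m(\nu))$ are dense in $L_2\times\mathbb R^\beta$, so (C2) extends to that space. Expanding the product and using (C1) gives

$$\int\frac{\mathcal TG\,\mathcal TG'}{p}\,d\mu=\int aGG'\,dt+O(\|G\|_1\|G'\|_1),\qquad c\le a\le C. \tag{A.1}$$

Here $a$ collects the terms containing $c_l^2$. Its lower bound follows by taking $G=G'$ to be the indicator of a short interval.

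### A.1. Preliminary bounds

Fix a large constant $C_1$. Let $\mathcal U$ be the set of $\nu$ with $\|\nu\|_*\le C_1$ and $|d\nu/d\lambda|\le C_1K^\beta$. For signed measures $H_1,H_2,H_3$, put

$$\Psi(H_1,H_2,H_3)=\int_0^1\frac{ds}{sp_{H_1}+(1-s)p_{H_2}}-\frac1{p_{H_3}}.$$

**Lemma 1.** *The following hold typically.*

*(i) $\|\hat F_n-F\|\le CN^{-\beta}$.*

*(ii) For all intervals $I\subset[0,1)$, we have $|\mathbb G(\mathcal T1_I/p)|\lesssim\sqrt{n|I|}+1$ and*

$$\sum_{i,l}1_I(t_l(Y_i))\le C(n|I|+\log n),\qquad \sum_{i,l}c_l^2(Y_i)1_I(t_l(Y_i))\ge cn|I|-C\log n.$$

*(iii) For all $\nu$,*

$$cn\|\nu\|^2-C|\nu|^2\log n\le\sum_ip_\nu^2(Y_i)\le Cn\|\nu\|^2+C|\nu|^2\log n.$$

*(iv) We have $|\mathbb G(p_\nu\Psi(H_1,H_2,H_3))|\lesssim N$ for all $\nu\in\mathcal U$ and all $H_j$ with $|H_j|\le C_1$, $p_{H_j}\ge c_0/2$ and $\|H_j-F\|\le2\delta$.*

*Proof.* The class $\{G_\nu:|\nu|\le C_1\}$ has $L_2$ bracketing entropy at most $Cu^{-1/\beta}$ at radius $u$. See [23, Theorem 2.7.5] for $\beta=1$ and [24] for $\beta\ge2$. By (C1), the corresponding class of $p_\nu$ satisfies the same bound.

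(i) By (2.1) and concavity, $(p_{\hat F_n}+p)/2$ has log-likelihood ratio at least $-1/2$ against $p$. Such averages are bounded above and below, so Hellinger and $L_2$ distances between them are equivalent. Their entropy integral at $\epsilon=CN^{-\beta}$ is at most a small multiple of $\sqrt n\epsilon^2$. By [25, Theorem 1], outside an event of probability $4e^{-cn\epsilon^2}$, all those at Hellinger distance at least $\epsilon$ from $p$ have log-likelihood ratio below $-cn\epsilon^2$. Now use (C2).

(ii) Apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$. The bound on the counts controls the effect of rounding the endpoints.

(iii) The number of components of $\{G^2>s\}$, integrated over $s$, is bounded by the variation of $G^2$. Integrating the count bound in (ii) over $s$ therefore gives the upper bound.

For the lower bound, consider pairs $(G,m)$ with $G$ constant on each of $J=\lfloor cn/\log n\rfloor$ equal intervals. On this space, the squared supremum of $\sum d_km_k+\mathcal TG$ is at most $CJ$ times its second moment. By the matrix Chernoff inequality [26], all its empirical second moments exceed half their expectations, except with probability $CJe^{-c'n/J}\to0$. Replacing $G_\nu$ by its averages over these intervals leaves an error of squared norm at most $C|\nu|^2/J$ and variation at most $C|\nu|$. The argument for the upper bound controls this error.

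(iv) The class $\{p_\nu:\nu\in\mathcal U\}$ has sup-norm entropy at most $CKu^{-1/\beta}$, by [23, Theorem 2.7.1] on each of $K$ subintervals. Also $\|\Psi\|_{L_2(\mu)}\le C\delta$. Cover the first factor at radius $u/\delta$ and bracket the second at radius $u$. Since $K\delta^{1/\beta}\le1$, the products have bracketing entropy at most $Cu^{-1/\beta}$ for $u\le C\delta$. Their entropy integral is at most $\mathcal I=C\delta^{1-1/(2\beta)}$. By [23, Lemma 3.4.2], the expected supremum is at most $C(\sqrt n\,\mathcal I+\mathcal I^2/\delta^2)\lesssim N$. □

When $\beta=1$, the NPMLE can be inconsistent at the endpoints. The next lemma removes this difficulty without using any further information.

**Lemma 2.** *There is a distribution $\bar F$, computed from $\hat F_n$ alone, with the following property. Put $\bar p=p_{\bar F}$ and*

$$D(x)=n-\sum_i q(Y_i|x)/\bar p(Y_i).$$

*Then typically $\|\bar F-F\|\le\delta/2$, $\bar p\ge c_0/2$ and $-\inf D\lesssim1$.*

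*Proof.* For $\beta\ge2$ take $\bar F=\hat F_n$. The function $G_{\hat F_n-F}$ is uniformly Lipschitz and small in $L_2$, hence uniformly small. Also $D\ge-1$ by (2.1).

For $\beta=1$, identify distributions with their distribution functions on $[0,1)$, and put $s_1=n^{-2/5}$. By monotonicity, an error $e$ of $\hat F_n$ at a point of $[s_1,1-s_1]$ forces $\|\hat F_n-F\|^2\ge ce^2\min(|e|,s_1)$. So all such errors are typically at most $n^{-1/10}$.

Let $\bar F$ be $\hat F_n$ with its values clipped to $[\hat F_n(s_1)-\eta,\hat F_n(1-s_1)+\eta]$. Put $U=\bar F-F$ and $V=\hat F_n-\bar F$. Then $\|U\|_\infty\le2\eta$, so $\bar p\ge c_0/2$ for a small fixed $\eta$. Moreover $UV\ge\eta|V|/2$. Hence $|U|\le|\hat F_n-F|$, and $V$ vanishes at distance more than $s_0=Cn^{-2/3}$ from the endpoints.

Since $ns_0s_1\to0$, typically no observation has one $t_l\in[0,1)$ within $s_0$ of an endpoint and another within $s_1$ of an endpoint. Thus $V(t_l)\ne0$ at an observation implies $\mathcal TU=c_lU(t_l)+O(n^{-1/10})$ there.

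By (2.1) and $z+1/z\ge2$, we have $\sum_i(\mathcal TV/\bar p)(Y_i)\ge-1$. Equivalently,

$$\sum_i\frac{\mathcal TV\,\mathcal TU}{p\bar p}(Y_i)\le1+\mathbb G(\mathcal TV/p).$$

Put $w=n\|V\|_1$. The level sets of $V_+$ and $V_-$ are intervals, so by Lemma 1(ii) the right side is $\lesssim\sqrt w+1$. The left side is at least

$$\sum_{i,l}\big(c\,c_l^2(Y_i)-Cn^{-1/10}\big)|V(t_l(Y_i))|-\frac{Cw}n\sum_i|\mathcal TU(Y_i)|\ \ge\ cw-C\log n .$$

Therefore $w\lesssim1$ and $\sum_i|\mathcal TV(Y_i)|\lesssim1$. The bound on $D$ follows from (2.1) and $1/\bar p\le1/p_{\hat F_n}+C|\mathcal TV|$. □

Define

$$R(\nu)=-\int D\,d\nu,\qquad\langle\nu,\nu'\rangle=\int p_\nu p_{\nu'}p^{-1}d\mu .$$

Then $R(\bar F)=0$, and direct calculation gives

$$n\langle\bar F-F,\nu\rangle+R(\nu)=\mathbb G(p_\nu/\bar p)+n\int\frac{p_\nu(\bar p-p)^2}{p\bar p}\,d\mu.$$

By Lemma 1(iv), typically

$$\big|n\langle\bar F-F,\nu\rangle+R(\nu)-\mathbb G(p_\nu/p)\big|\lesssim N\qquad(\nu\in\mathcal U). \tag{A.2}$$

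Taking $\nu=F$ gives $\int D\,dF\lesssim N$. Hence, if $\gamma$ is a sufficiently large power of $\log n$, the event

$$\mathcal E_0=\Big\{\bar p\ge c_0/2,\ \ D\ge-\gamma,\ \ \int|D|\,d\lambda\le\gamma N\Big\}$$

is typical. Its definition does not involve $F$. Put $\mathcal G_0=\mathcal E_0\cap\{\|\bar F-F\|\le\delta/2\}$.

### A.2. Concentration of the likelihood gradient

**Lemma 3.** *Let $v\ge\log n$, $P^n(A)\ge1/4$ and $P^n(A')\ge e^{-v}$. There are samples $y\in A$ and $y'\in A'$ such that, for all $\nu$,*

$$\sum_{i:\,y_i\ne y_i'}\big(|p_\nu(y_i)|+|p_\nu(y_i')|\big)\le C\big(\sqrt{nv}\,\|\nu\|+v|\nu|\big).$$

*Proof.* Let $Y'$ have law $P^n(\cdot|A')$, and let $r_i$ be the density with respect to $P$ of $Y_i'$ given its predecessors. Couple $P$ and $r_iP$ maximally at each step. This produces $Y\sim P^n$ on the same probability space.

Put $h_i^2=\int(\sqrt{r_i}-1)^2dP$. The chain rule for relative entropy gives $\mathbb E\sum h_i^2\le v$, so $\sum h_i^2\le8v$ with probability at least $7/8$.

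The random measure $\pi=\sum_{Y_i\ne Y_i'}(\delta_{Y_i}+\delta_{Y_i'})$ has compensator $\bar\pi=\sum_i|r_i-1|P$. Since $|r-1|\le2|\sqrt r-1|+(\sqrt r-1)^2$, on the preceding event

$$\bar\pi(|\varphi|)\le C\sqrt{nv}\,\|\varphi\|_{L_2(P)}+Cv\|\varphi\|_\infty\quad\text{for all }\varphi. \tag{A.3}$$

For adapted variables $\xi_i\in[0,1]$, the exponential of $\sum\xi_i-2\sum\mathbb E(\xi_i|\text{past})$ is a supermartingale. So, with probability at least $1-2/n$,

$$\pi(\varphi)\le2\bar\pi(\varphi)+C\log n$$

for $\varphi=1$ and for all $\varphi=\sum_l1_I(t_l)$ with $I$ having endpoints in $n^{-1}\mathbb Z$. With positive probability both events occur and $Y\in A$. Fix such an outcome.

Let $G^*$ be the supremum of $|G_\nu|$ on each grid interval of length $1/n$. Its variation is at most $C|\nu|$, and $\|G^*\|_2\le\|\nu\|+C|\nu|/\sqrt n$. Moreover $|p_\nu|\le C\|\nu\|+C\sum_lG^*(t_l)$. Integrate the last display over the level sets of $G^*$ and apply (A.3). □

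From now on a prime marks a quantity computed from $y'$.

**Lemma 4.** *Let $v\ge\log n$, and let $A,A'\subset\mathcal G_0$ satisfy $P^n(A)\ge1/3$ and $P^n(A')\ge e^{-v}$. There are $y\in A$ and $y'\in A'$ with*

$$\|\bar F-\bar F'\|\lesssim\sqrt{v/n},\qquad\int|D-D'|\,d\lambda\lesssim\sqrt{Nv}.$$

*Proof.* Remove from $A$ the samples that violate Lemma 1(iii), and take the pair given by Lemma 3. With $V=\bar F'-\bar F$,

$$(R-R')(\nu)=\sum_i\frac{p_\nu p_V}{\bar p\bar p'}(y_i)+O\big(\sqrt{nv}\|\nu\|+v|\nu|\big).$$

Since $D,D'\ge-\gamma$, we have $(R-R')(V)\le2\gamma$. Taking $\nu=V$ and using Lemma 1(iii) proves the first assertion. The Cauchy-Schwarz inequality then gives, for $\Delta=D-D'$ and all $\nu$,

$$\Big|\int\Delta\,d\nu\Big|\lesssim\sqrt{nv}\,\|\nu\|+v|\nu|. \tag{A.4}$$

Fix a power of two $j_0\ge2\beta$ and a small $c_1>0$. Call a dyadic interval *full* if each of its $j_0$ equal parts $J$ has mass at least $c_1|J|$ under both $\bar F$ and $\bar F'$. If $\bar F(J)<c_1|J|$, testing $F-\bar F$ against a smooth bump on $J$ gives

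$$\int_JG_{F-\bar F}^2\ge c|J|^{2\beta+1},$$

and likewise for $\bar F'$. In particular, $[0,1)$ is full.

Starting from $[0,1)$, halve any interval that is longer than $1/N$ and has two full halves. The final partition consists of full intervals, and the last display gives

$$\sum_I|I|^{2\beta+1}\le C\delta^2. \tag{A.5}$$

For each interval $I$ of the partition put

$$\eta_I=\gamma+\frac C{|I|}\Big(\int_ID_+\,d\bar F+\int_ID'_+\,d\bar F'\Big).$$

Since $\int D\,d\bar F=0$, we have $\int D_+\,d\bar F\le\gamma$. Hence $\sum_I|I|\eta_I\le C\gamma$.

On each part $J$ of $I$, the $\bar F$-average of $\Delta$ is at most $\eta_I$, and its $\bar F'$-average is at least $-\eta_I$. Mixing the two averaging measures gives a probability measure $\sigma_J$ on $J$ with $|\int\Delta\,d\sigma_J|\le\eta_I$.

Choose $\beta$ pairwise nonadjacent parts of $I$. There are weights $|w_J|\le C|I|$ such that

$$\nu_I=\operatorname{sign}(\Delta)1_I\,dx-\sum_Jw_J\sigma_J$$

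has vanishing moments of orders below $\beta$. Indeed, after rescaling $I$, the determinant of this linear system is an average of Vandermonde determinants that are bounded below.

The function $G_{\nu_I}$ is supported in $I$ and bounded by $C|I|^\beta$. By (A.5), the measure $\nu=\sum_I\nu_I$ has $\|\nu\|\le C\delta$ and $|\nu|\le C$. So (A.4) gives

$$\int|\Delta|\,dx\le\Big|\int\Delta\,d\nu\Big|+C\gamma\lesssim\sqrt{Nv}+v .$$

If $\beta=1$, the atom of $F$ at $0$ forces both estimates to give mass at least $c$ to $[0,C\delta^2]$. As above, some probability measure $\sigma$ on this interval has $|\int\Delta\,d\sigma|\le C\gamma$. Applying (A.4) to the unit mass at $0$ minus $\sigma$ gives $|\Delta(0)|\lesssim\sqrt{Nv}+v$. The point $1$ is treated in the same way.

This proves the second assertion for $v\le N$. For $v>N$ it follows from the definition of $\mathcal E_0$. □

### A.3. Proof of Theorem 1

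Since $\alpha\le1$, we have $Nb\le\tau$. Also $N\le\sqrt{n/K}$.

*Step 1. An approximating space.* Let $\mathcal V$ consist of the signed measures whose $\lambda$-density is a polynomial of degree below $\beta$ on each of $K$ equal subintervals of $(0,1)$, and is arbitrary at the atoms of $\lambda$. Rescaling each subinterval gives, for $\nu\in\mathcal V$,

$$\|d\nu/d\lambda\|_\infty\le CK^\beta\|\nu\|_*,\qquad\|\nu\|_*\le C\sqrt K\|\nu\|,\qquad|\nu|\le CK^\beta\|\nu\|. \tag{A.6}$$

Let $F_K\in\mathcal V$, with density $f_K$, have the same atoms as $F$ and the same moments of orders below $\beta$ on each subinterval. Then

$$\|f-f_K\|_\infty\le CK^{-\alpha}\le CK^\beta b,\qquad\|F-F_K\|_*\le Cb. \tag{A.7}$$

The space $\mathcal V$ has a basis consisting of $\omega_k=x^k\lambda$, $k<\beta$, and measures $\nu_j$ with vanishing moments. We choose the latter so that $e_j=G_{\nu_j}$ is the rescaled local Hermite basis of degree $2\beta-1$ at the interior knots. For $\beta=1$, we take the hat functions at all knots. Each $e_j$ is bounded and lives on at most two subintervals, and

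$$\Big\|\sum h_j\nu_j+\sum u_k\omega_k\Big\|^2\asymp K^{-1}\sum h_j^2+\sum u_k^2 .$$

We claim that, for $\nu\in\mathcal V$,

$$\|\nu\|_*\le C\Big(K\max_j|\langle\nu,\nu_j\rangle|+\max_k|\langle\nu,\omega_k\rangle|\Big). \tag{A.8}$$

Call the bracket $\eta$. Expanding $\langle\nu,\nu\rangle$ in the basis gives $\|\nu\|\le C\eta$. By (A.1), the matrix $(K\int ae_ie_j)$ then maps the coefficient vector $h$ to a vector with entries bounded by $C\eta$. This matrix is banded and has spectrum in $[c,C]$, so the entries of its inverse decay exponentially away from the diagonal [27]. Thus $\max|h_j|\le C\eta$, which proves (A.8).

Apply $\sqrt K$ times an orthogonal discrete cosine transform to the $\nu_j$, and keep the $\omega_k$. This gives a second basis $(\varphi_k)$ of $\mathcal V$, with

$$\|d\varphi_k/d\lambda\|_\infty\le CK^\beta,\qquad\Big\|\sum u_k\varphi_k\Big\|^2\asymp\sum u_k^2 .$$

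*Step 2. Centering the gradient.* Let $B$ be the deterministic linear functional on $\mathcal V$ such that $B(\varphi_k)$ is a median of $R(\varphi_k)$ under $P^n$. Put

$$\varrho=\sup_{0\ne\nu\in\mathcal V}\frac{|(R-B)(\nu)|}{\sqrt n\|\nu\|}\le Cb\max_k|(R-B)(\varphi_k)|.$$

Apply Lemma 4 with $A$ the part of $\mathcal G_0$ on one side of the median, and $A'$ a tail event on the other side. It follows that $|(R-B)(\varphi_k)|\lesssim K^\beta\sqrt{Nv}$ on $\mathcal G_0$, outside an event of probability $2e^{-v}$. Hence, for every $v\ge\log n$,

$$\varrho\lesssim\tau\sqrt v\quad\text{on }\mathcal G_0,\text{ outside an event of probability }CKe^{-v}. \tag{A.9}$$

Define $\tilde F\in\mathcal V$ by

$$n\langle\tilde F-\bar F,\nu\rangle=B(\nu)\qquad(\nu\in\mathcal V).$$

It is a function of $\hat F_n$ and $F$, and is used only in the analysis. By (A.2), (A.9) and Bernstein's inequality, typically

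$$\max_j n|\langle\tilde F-F,\nu_j\rangle|\lesssim\sqrt{n/K},\qquad \max_k n|\langle\tilde F-F,\omega_k\rangle|\lesssim\sqrt n .$$

Apply (A.8) to $\tilde F-F_K$, using (A.7) and $\|p_{\nu_j}\|_{L_1(\mu)}\le C/K$. For a suitable power $\gamma_1$ of $\log n$, the event

$$\mathcal S_F=\{\|\bar F-F\|\le\delta/2,\ \ \|\tilde F-F\|_*\le\gamma_1b\}$$

is therefore typical. For fixed $F$, this event is determined by $\hat F_n$.

Put $Z=R(\tilde F-F)-B(\tilde F)$, and let $z_F$ be its median. For two samples,

$$Z'-Z=(R'-R)(\tilde F'-F)+(R-B)(\tilde F'-\tilde F).$$

Use Lemma 4 within $\mathcal G_0\cap\mathcal S_F$, requiring also that $\varrho\lesssim\tau$ on $A$. The first term is $\lesssim\sqrt{Nv}K^\beta b=\tau\sqrt v$ in absolute value, by (A.6) and (A.7). So is the second, because $\tilde F'-\tilde F$ is the orthogonal projection of $\bar F'-\bar F$ on $\mathcal V$. Thus, for $v\ge\log n$,

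$$|Z-z_F|\lesssim\tau\sqrt v\quad\text{on }\mathcal G_0\cap\mathcal S_F,\text{ outside an event of probability }2e^{-v}. \tag{A.10}$$

*Step 3. The likelihood.* Define

$$\ell(H)=\sum_i\log p_H(Y_i)-nm_0(H),\qquad L(H)=n\int\bar p\log p_H\,d\mu-nm_0(H).$$

Let $\mathcal B=\{H\in\mathcal V:\|H-\bar F\|<\delta\}$. Suppose that some $F_1\in\Theta_\alpha$ has $\|F_1-\bar F\|<\delta$. By (A.6) and (A.7), every $H\in\mathcal B$ then has $|H|\le C_1$ and $p_H\ge c_0/2$.

Let $\mathcal E$ be the part of $\mathcal E_0$ on which, for all such $F_1$ and $H$,

$$\big|\ell(H)-\ell(F_1)-L(H)+L(F_1)-R(H-F_1)\big|\le\gamma N\big(\|H-F_1\|_*+b\big). \tag{A.11}$$

The definition of $\mathcal E$ does not involve $F$. The left side of (A.11) equals

$$\Big|\mathbb G(r)+n\int r(p-\bar p)\,d\mu\Big|,\qquad r=p_{H-F_1}\Psi(H,F_1,\bar F).$$

Also $(H-F_1)/(\|H-F_1\|_*+b)\in\mathcal U$. So $\mathcal E$ is typical by Lemma 1(iv), provided $\gamma$ was chosen large enough.

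Put $\ell^*=\sup_{\mathcal B}\ell$, and work on $\mathcal E\cap\mathcal S_F$. Here $\tilde F\in\mathcal B$. The derivative of $L+B$ at $\tilde F$ in a direction $\nu\in\mathcal V$ is

$$n\int p_\nu(\bar p-p_{\tilde F})\Big(\frac1{p_{\tilde F}}-\frac1p\Big)d\mu .$$

Its absolute value is $\lesssim n\delta b\|\nu\|\lesssim\tau\sqrt n\|\nu\|$. The second derivative is at most $-cn\|\nu\|^2$ throughout $\mathcal B$.

For $H\in\mathcal B$, put $s=\sqrt n\|H-\tilde F\|$. Then $\|H-F\|_*\lesssim b(1+s)$ by (A.6). Applying (A.11) to both $H$ and $\tilde F$, with $F_1=F$, gives

$$\ell(H)-\ell(\tilde F)\le(\log n)^C\tau(1+s)+\varrho s-cs^2 .$$

Hence $0\le\ell^*-\ell(\tilde F)\lesssim\tau+\varrho^2$. Using (A.11) once more,

$$\ell^*-\ell(F)=\big[L(\tilde F)-L(F)+B(\tilde F)+z_F\big]+\zeta,\qquad|\zeta|\lesssim|Z-z_F|+\tau+\varrho^2. \tag{A.12}$$

The bracket depends only on $\hat F_n$ and $F$. By (A.9) and (A.10), for every $v\ge\log n$ we have $|\zeta|\lesssim\tau v$ on $\mathcal E\cap\mathcal S_F$, outside an event of probability $CKe^{-v}$. Since $\tau\le n^{-c}$, integration of this tail bound gives

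$$\sup_F\mathbb E_F\big[1_{\mathcal E\cap\mathcal S_F}|e^\zeta-1|\big]\to0. \tag{A.13}$$

*Step 4. The kernel.* Disintegrate $\mu^n$ along $\hat F_n$ and set

$$\Gamma(dy|\hat F_n)\ \propto\ 1_{\mathcal E}(y)\,e^{\ell^*(y)}\,\mu^n(dy|\hat F_n).$$

Where this is undefined or cannot be normalized, use a fixed distribution. This kernel does not depend on $F$.

On $\mathcal S_F$, (A.12) shows that $\Gamma$ is the normalization of $1_{\mathcal E}e^\zeta P_F^n(dy|\hat F_n)$. For any probability measure $Q$ and weight $w\ge0$, the normalization of $wQ$ is within $\int|w-1|\,dQ$ of $Q$ in total variation. Therefore

$$\iota_n(\Theta_\alpha)\le\sup_F\Big(P_F^n(\mathcal S_F^c)+P_F^n(\mathcal E^c)+\mathbb E_F\big[1_{\mathcal E\cap\mathcal S_F}|e^\zeta-1|\big]\Big).$$

The right side tends to zero by (A.13). □

### A.4. Proof of Theorem 2

We now use Lebesgue densities $p_H=g*H$. Put $\hat p=p_{\hat F_n}$, and define $D$ with $\hat p$ in place of $\bar p$. Then $D\ge0$, and every maximizer is carried by $\{D=0\}$. By strict concavity, the values $\hat p(Y_i)$, and hence $D$, are the same for all maximizers.

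Let $\mathsf Q=\prod_r(1+\theta_r\,d/dx)$, and let $\mathsf Q^*$ be its formal adjoint. Then

$$\mathsf Qp_H=H,\qquad\mathsf Q^*D=n\,dx-\sum_i\delta_{Y_i}/\hat p(Y_i).$$

The null spaces of these operators have dimension $\beta$, and their nonzero members have fewer than $\beta$ zeros. On a shrinking interval, rescaled to $[0,1]$, they have bases converging with all derivatives to $1,s,\dots,s^{\beta-1}$.

We use one more fact, which follows from variation of constants and integration by parts. Suppose that $\mathsf Qe$ or $\mathsf Q^*e$ gives mass at most $\eta$ in absolute value to every subinterval of an interval of length $h$. Let $e_0$ be the null solution with the same initial values as $e$. Then, on that interval,

$$|(e-e_0)^{(j)}|\le Ch^{\beta-1-j}\eta\qquad(0\le j<\beta). \tag{A.14}$$

*Step 1. Reduction to posterior odds.* Choose $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\psi^{(\beta)}=1$ on $[1/3,2/3]$. Call the intervals $[k/K,(k+1)/K]\subset[1/4,3/4]$ *blocks*. For each block put $\psi_k(y)=(b/\log n)\psi(Ky-k)$.

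Let $F_0$ have constant $\lambda$-density $f_0$, and write $p_0=p_{F_0}$. For signs $\sigma_k=\pm1$ define

$$f_\sigma=f_0+\sum_k\sigma_k\mathsf Q\psi_k,\qquad p_\sigma=p_0+\sum_k\sigma_k\psi_k .$$

These distributions belong to $\Theta_\alpha$, because $bK^{\alpha+\beta}\asymp1$.

Under the uniform prior on $\sigma$, the posterior is a product measure with log odds

$$\Lambda_k=\sum_iw_k(Y_i),\qquad w_k=\log\frac{p_0+\psi_k}{p_0-\psi_k}.$$

Bernstein's inequality shows that typically $\max_k|\Lambda_k|\le1$.

If the sample is generated from $\hat F_n$ by a kernel $\Gamma$, it is conditionally independent of $\sigma$ given $\hat F_n$. By the triangle inequality, the expected distance between the posteriors given the sample and given $\hat F_n$ is therefore at most $2\iota_n$. So, with probability at least $1-6\iota_n-o(1)$, this distance is at most $1/3$ and $\max_k|\Lambda_k|\le1$.

Take two samples in this event with the same $\hat F_n$. Their posteriors have Hellinger affinity at least $1/3$, so their vectors $\Lambda$ are at bounded Euclidean distance. Let $\Lambda^\circ(\hat F_n)$ be the conditional mean of $\Lambda$ given $\hat F_n$ and this event. Then $|\Lambda-\Lambda^\circ(\hat F_n)|<C_2$ on the event, for a constant $C_2$.

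It now suffices to prove, uniformly in $\sigma$ and in the function $\Lambda^\circ$, that

$$P_\sigma^n\big(|\Lambda-\Lambda^\circ(\hat F_n)|<C_2\big)\to0. \tag{A.15}$$

Fix $\sigma$ and write $p=p_\sigma$.

*Step 2. Changes of the data that preserve the NPMLE.* Choose $M_1\asymp N\log^4n$ divisible by $3K$, and $M\asymp N\log^{10}n$ divisible by $M_1$. Divide the middle third of each block into *segments* of length $1/M_1$. Divide these into open *cells* of length $1/M$. Put $d=\sqrt nM^{1/2-\beta}$.

For $j=1,2$, let $\Omega_j$ be the event that every cell has the following two properties. It contains between $cn/M$ and $Cn/M$ observations, all distinct. Their normalized Kolmogorov statistic, relative to $p$ conditioned on the cell, is at most $\log^jn$. The event $\Omega_1$ is typical.

If $D>0$ on a cell $I$, then $\hat p=\vartheta_I\cdot\phi_I$ on $I$. Here $\phi_I$ is the basis of the null space of $\mathsf Q$ for which $\vartheta_I$ lists the derivatives of orders below $\beta$ at the midpoint. The values $\hat p(Y_i)$ determine $\vartheta_I$. Put

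$$S_I(y,\vartheta_I)=\sum_{y_i\in I}\frac{\phi_I(y_i)}{\vartheta_I\cdot\phi_I(y_i)} .$$

An *admissible change* moves observations within $I$, stays in $\Omega_2$, and preserves $S_I$. Recompute $D$ after such a change, keeping $\hat p$ fixed. It is unchanged at every $x\notin I$, because $g(\cdot-x)$ is then a null solution on $I$. By (A.14), it changes by at most $Cd\log^2n$ on $I$.

Let $\mathcal K$ be the set of vectors with first coordinate at least $c$ and all coordinates bounded by $C$, for small $c$ and large $C$. For a sample in $\Omega_2$, call $I$ *free* if $D>0$ on $I$, this remains true after every admissible change, and $\vartheta_I\in\mathcal K$.

Simultaneous admissible changes in the free cells preserve $D\ge0$ and can be reversed. They therefore preserve the set of maximizers, the statistic $\hat F_n$, and the set of free cells.

*Step 3. There are many free cells.* By Lemma 1(i) and Markov's inequality, typically all but $o(M_1)$ segments $A$ satisfy

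$$\hat F_n(A)\le\frac{\log n}{M_1},\qquad M_1\int_A(\hat p-p)^2\le\delta^2 .$$

On such a segment, (A.14) gives $|(\hat p-p)^{(j)}|\le CM_1^j\delta=o(1)$ for $j<\beta$. So the derivative vectors of $\hat p$ there lie in $\mathcal K$.

Let $\chi_A$ be $\psi$ rescaled to $A$, with its height unchanged. Then

$$\int D\,\mathsf Q\chi_A\,dx=-\sum_i\frac{\chi_A}p(Y_i)+O(n\delta/M_1),$$

and the error term is $o(\sqrt{n/M_1})$. Given the segment counts, the sums on the right are independent and centered, with variances of order $n/M_1$. By the central limit theorem and the law of large numbers, typically a fixed proportion of them exceed $\sqrt{n/M_1}$ in absolute value.

Since $\int|\mathsf Q\chi_A|\le CM_1^{\beta-1}$, at least $cM_1$ of the segments above contain a point $x_0\in\operatorname{supp}\chi_A$ with

$$D(x_0)\ge c\sqrt nM_1^{1/2-\beta}\ge cd\log^3n .$$

Consider the interval of length $C_3/M$ centered at $x_0$. By Bernstein's inequality and $|\hat p-p|\le C\delta$, the measure $\mathsf Q^*D$ has mass $O(\sqrt{n\log n/M})$ on each of its subintervals. Typically this holds for all such $x_0$ at once. By (A.14), $D$ is within $O(d\sqrt{\log n})$ of a null solution there.

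The modulus of a null solution exceeds half its maximum on a subinterval of fixed relative length. For a large constant $C_3$, this subinterval contains a cell. On that cell $D\ge cd\log^3n$, so the cell is free.

Call a set of cells *rich* if at least $cK$ blocks each contain at least $cM_1/K$ of its cells. We have shown that the set of free cells is typically rich.

*Step 4. Conditioning with fixed coefficients.* Fix a rich set $\mathcal J$. Condition on which observations lie in each of its cells, and on the values of all other observations. The remaining positions $y$ have a product law, denoted by $\mathbf P$.

Fix $\vartheta=(\vartheta_I)_{I\in\mathcal J}$ with each $\vartheta_I$ in a small fixed open neighborhood $\mathcal K'$ of $\mathcal K$. Put $S=(S_I)_{I\in\mathcal J}$. We claim that there is a sequence $\varepsilon_n\to0$, independent of these choices, such that

$$\mathbf P(\Omega_2\,|\,S)\ge\tfrac12,\qquad\sup_u\mathbf P\big(|\Lambda-u|<C_2\,\big|\,S\big)\le\varepsilon_n \tag{A.16}$$

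at the values of $S$ attained on $\Omega_1$.

Rescale a cell $I$ in block $k$ to $s\in[0,1]$. The components of $\phi_I/(\vartheta_I\cdot\phi_I)$ span a space with basis $1,\chi_1,\dots,\chi_{\beta-1}$, where $\chi_j=s^j+o(1)$. Leibniz's rule shows that $\mathsf Q(w_k\,\vartheta_I\cdot\phi_I)$ is, up to a factor $1+o(1)$, a constant of exact order $bK^\beta/\log n$. So $w_k$ equals a member of that space plus $\varsigma\chi_\beta$, where

$$\chi_\beta=s^\beta+o(1),\qquad|\varsigma|\asymp(b/\log n)(K/M)^\beta .$$

These approximations hold in $C^{\beta+1}$, and the density of $s$ tends to one in $C^1$.

Tilt this density exponentially in $\chi_1,\dots,\chi_{\beta-1}$, so that their means equal the prescribed sample means. The tilt is $O(\log n\sqrt{M/n})$ and does not change the conditional law.

By van der Corput's estimate [28, Chapter VIII], the characteristic function of $(\chi_1,\dots,\chi_\beta)$ is bounded by $C|t|^{-1/\beta}$, uniformly. Its covariance matrix has a nonsingular limit. Fourier inversion therefore gives a uniform local central limit theorem for the sums. We use two consequences.

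First, the conditional law of either half of the observations in the cell has bounded density relative to the tilted product law. By the Dvoretzky-Kiefer-Wolfowitz inequality, the cell violates $\Omega_2$ with conditional probability at most $Ce^{-c\log^4n}$. This gives the first bound in (A.16).

Second, the contribution of the cell to $\Lambda_k$ has conditional density at most $C/\rho$, where

$$\rho=(b/\log n)(K/M)^\beta\sqrt{n/M}.$$

Different cells are conditionally independent. By the Kolmogorov-Rogozin inequality [29], a sum of $J$ such contributions falls in a given interval of length $h$ with probability at most $C(1+h/\rho)/\sqrt J$. Thus, for each of the $cK$ blocks in the definition of richness,

$$\mathbf P\big(|\Lambda_k-u_k|\le C/\sqrt K\,\big|\,S\big)\le C\sqrt{K/M_1}+C(M_1\rho^2)^{-1/2}.$$

This tends to zero, because $M_1\rho^2\ge\tau^2/(\log n)^C$ and $\alpha<\alpha_\beta$. If $|\Lambda-u|<C_2$, at least half of these events occur. Markov's inequality gives the second bound in (A.16).

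*Step 5. Conditioning with estimated coefficients.* Keep the conditioning of Step 4, and suppose that $\mathcal J$ is the set of free cells for some $y\in\Omega_1$. Define

$$\Phi(\vartheta)=\sup_H\Big\{\sum_{Y_i\text{ outside the cells of }\mathcal J}\log p_H(Y_i)-nm_0(H)\Big\}.$$

The supremum is over positive measures that give no mass to these cells and have $p_H=\vartheta_I\cdot\phi_I$ on each of them. The function $\Phi$ is proper, upper semicontinuous and concave. It decreases at least linearly at infinity and does not depend on $y$.

The log-likelihood $\ell_y(\vartheta)$ of the remaining observations has gradient $S(y,\vartheta)$ and negative definite Hessian $-\mathsf H(y,\vartheta)$. For small $\xi$, let $\vartheta_\xi$ be the unique maximizer of $\ell_y(\vartheta)+\Phi(\vartheta)+\xi\cdot\vartheta$, and put

$$z_\xi=\vartheta_\xi+S(y,\vartheta_\xi)+\xi .$$

Then $z_\xi\to z_0$ as $\xi\to0$. When the set of free cells is $\mathcal J$, the vector $\vartheta_0$ gives the coefficients of $\hat p$.

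Let $\vartheta(z)$ be the proximal map of $-\Phi$. It is the gradient of a convex function and is $1$-Lipschitz [30]. So its derivative $\mathsf P$ exists almost everywhere and is symmetric, with $0\le\mathsf P\le \mathsf I$. The optimality condition says that $z_\xi$ is the unique solution of

$$\xi=\Xi(y,z):=z-\vartheta(z)-S(y,\vartheta(z)),$$

and that $\vartheta_\xi=\vartheta(z_\xi)$.

Let $\xi$ be independent of $y$, with a density $\upsilon$ concentrated near zero. By the area formula, $(y,z_\xi)$ has density

$$\upsilon(\Xi(y,z))\,\det\big(\mathsf I-\mathsf P+\mathsf P^{1/2}\mathsf H(y,\vartheta(z))\mathsf P^{1/2}\big) \tag{A.17}$$

with respect to $\mathbf P(dy)\,dz$.

Fix $z$ with $\vartheta(z)\in(\mathcal K')^{\mathcal J}$. On a cell, the square of any linear combination of the components of $\phi_I/(\vartheta_I\cdot\phi_I)$ has variation at most $C$ times its mean. So, for two samples in $\Omega_2$, the quadratic forms $\mathsf H$ agree up to a factor $1+O(\log^2n\sqrt{M/n})$. Their dimension is at most $\beta M$.

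If $\beta\ge2$, then $M^{3/2}n^{-1/2}\log^2n\to0$. The determinant in (A.17) is therefore constant on $\Omega_2$ up to a factor $1+o(1)$. If $\beta=1$, then $\mathsf H$ does not depend on $y$ at all.

The other factor in (A.17) depends on $y$ only through $S(y,\vartheta(z))$. Hence (A.16) gives

$$\mathbb E\big[h(z_\xi);\ \Omega_1,\ |\Lambda-u(z_\xi)|<C_2\big]\le3\varepsilon_n\,\mathbb E\big[h(z_\xi);\ \Omega_2\big] \tag{A.18}$$

for every continuous $u$ and every bounded continuous $h\ge0$ that vanishes unless $\vartheta(z)\in(\mathcal K')^{\mathcal J}$. Let $\upsilon$ shrink to a point mass. By Fatou's lemma, (A.18) holds with $z_0$ in place of $z_\xi$. Almost sure approximation by continuous functions extends it to measurable $h$ and $u$.

Let $\mathcal Z$ be the set of values of $z_0$ at samples in $\Omega_1$ whose set of free cells is $\mathcal J$. After discarding a null set of samples, we may take $\mathcal Z$ to be Borel. Any sample in $\Omega_2$ with $z_0\in\mathcal Z$ has the same $\vartheta_0$ and $S$ as one of these samples, so it arises from that sample by admissible changes. By Step 2, its set of free cells is $\mathcal J$, and its $\hat F_n$ is determined by $z_0$.

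Take $h=1_{\mathcal Z}$ and $u(z_0)=\Lambda^\circ(\hat F_n)$ in (A.18), and remove the conditioning. We obtain

$$P_\sigma^n\big(\Omega_1,\ \text{free cells}=\mathcal J,\ |\Lambda-\Lambda^\circ(\hat F_n)|<C_2\big)\le3\varepsilon_nP_\sigma^n\big(\Omega_2,\ \text{free cells}=\mathcal J\big).$$

The events on the right are disjoint for different $\mathcal J$. Summing over rich sets and using Step 3 proves (A.15). Therefore $\liminf_n\iota_n(\Theta_\alpha)\ge1/6$. □
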